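# A Short Proof of the Column-Row Decomposition for Exact Tucker Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Caiafa and Cichocki showed that an $N$-way tensor with an exact rank-$(R,\dots,R)$ Tucker representation can be rebuilt from a subtensor and a few fibers, provided that the intersection matrix in each mode has rank $R$. We give one short proof of both of their formulas, FSTD1 and FSTD2, for every $N$ and allowing unequal ranks. The residual vanishes on the selected subtensor, and its zeros spread along fibers to the whole array. The proof does not use the matrix CUR theorem, or the fact that the selected fibers span the others. For FSTD1 the same argument works over any field and with any generalized inverses, assuming only that the selected rows of each unfolding matrix span its row space.

**Keywords:** CUR decomposition, fiber sampling, interpolation, $N$-way array, Tucker decomposition.

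## 1 Introduction

Let $\mathbf C$ and $\mathbf R$ consist of some columns and some rows of a real matrix $\mathbf Y$, and let $\mathbf W$ be their intersection. If $\mathbf W$ has the same rank as $\mathbf Y$, then

$$\mathbf Y=\mathbf C\mathbf W^\dagger\mathbf R, \tag{1}$$

where $\dagger$ denotes the Moore–Penrose pseudo-inverse. This is the CUR, or skeleton, decomposition.

The main results of Caiafa and Cichocki [1, Theorems 3 and 5] extend (1) to tensors with an exact Tucker representation, under a similar rank condition in each mode. Their Fiber Sampling Tensor Decomposition of type 1 (FSTD1) uses all the fibers that meet a chosen subtensor. Type 2 (FSTD2) uses only $R$ fibers per mode, which need not meet it.

In this paper we prove both formulas by looking at the residual. The argument has three steps:

1. The residual is zero on the subtensor.
2. A fiber of the residual that is zero at the selected indices is zero everywhere.
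3. The zeros therefore fill the array, one mode after another.

The pseudo-inverse appears only in the first step, and the Tucker representation only in the second.

### 1.1 Related works

The proofs in [1] factor each unfolding matrix, solve for the Tucker factors and substitute them back. For type 1 they also need the rule for the pseudo-inverse of a product. The two types are treated separately and written out for $N=3$. A later proof [2] covers general multi-way projections without oversampling, using the HOSVD, a change of bases and Kronecker products. Zhang [3] and Cai, Hamm, Huang and Needell [4] allow unequal ranks and more general selections of fibers, and [4] also gives converses.

The simplest earlier proof known to us is the one in Hamm [5, Theorem 4.1]. It applies (1) to every unfolding matrix and combines the results by induction. It can be written compactly with the oblique projectors used by Bucci and Robol [6]. Section 3 compares it with ours.

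Our ingredients have precedents:

- For matrices, reducing (1) to an identity on the intersection is the idea of the proof in Hamm and Huang [7, Theorem 4.1], who credit [8]. This is the closest earlier argument.
- A three-way form of the first step is Proposition 1 of [1], where it serves to design an algorithm. We prove what we need of it.
- The third step is the familiar uniqueness argument for interpolation on a product grid. See [9, Lemma 2.1] for polynomials.

Our contribution is to show that these ingredients prove the tensor theorems directly, with about the effort of the matrix case alone.

### 1.2 Notation and definitions

We follow the notation of [1]. An *$n$-mode fiber* of $\underline{\mathbf Y}\in\mathbb R^{I_1\times\dots\times I_N}$ is a vector obtained by letting the $n$th index vary while the others stay fixed. These vectors are the columns of the *unfolding matrix* $\mathbf Y_{(n)}$.

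The Tucker product $[\![\underline{\mathbf G};\mathbf A_1,\dots,\mathbf A_N]\!]$ has entries

$$\sum_{r_1,\dots,r_N} g_{r_1\dots r_N}\,\mathbf A_1(i_1,r_1)\cdots\mathbf A_N(i_N,r_N). \tag{2}$$

In words, one multiplies all the 1-mode fibers of $\underline{\mathbf G}$ by $\mathbf A_1$, then all the 2-mode fibers of the result by $\mathbf A_2$, and so on. Three facts can be read off from (2):

- Every $n$-mode fiber of the product is a linear combination of the columns of $\mathbf A_n$.
- Restricting the $n$th index amounts to selecting rows of $\mathbf A_n$.
- $[\![\,[\![\underline{\mathbf G};\mathbf B_1,\dots,\mathbf B_N]\!];\mathbf A_1,\dots,\mathbf A_N]\!]=[\![\underline{\mathbf G};\mathbf A_1\mathbf B_1,\dots,\mathbf A_N\mathbf B_N]\!]$.

Throughout, $\mathcal I_n$ is a set of selected indices in mode $n$, and a colon stands for all indices. The columns of $\mathbf C_n$ are selected $n$-mode fibers of $\underline{\mathbf Y}$. The *intersection subtensor* and the *intersection matrices* are

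$$\underline{\mathbf W}=\underline{\mathbf Y}(\mathcal I_1,\dots,\mathcal I_N),\qquad \mathbf W_n=\mathbf C_n(\mathcal I_n,:).$$

## 2 Main results

### 2.1 Matrix case ($N=2$)

We first illustrate the argument on matrices, where it is a rewording of the proof in [7]. Nothing later depends on this subsection.

**Theorem 1.** *Let $\mathbf Y$ be a real matrix, $\mathbf C=\mathbf Y(:,\mathcal J)$, $\mathbf R=\mathbf Y(\mathcal I,:)$ and $\mathbf W=\mathbf Y(\mathcal I,\mathcal J)$. If $\operatorname{rank}\mathbf W=\operatorname{rank}\mathbf Y$, then (1) holds.*

**Proof.** The residual $\mathbf E=\mathbf Y-\mathbf C\mathbf W^\dagger\mathbf R$ satisfies $\mathbf E(\mathcal I,\mathcal J)=\mathbf W-\mathbf W\mathbf W^\dagger\mathbf W=\mathbf 0$. Its columns lie in the column space of $\mathbf Y$. Restriction to $\mathcal I$ is injective on that space, because its image contains the columns of $\mathbf W$ and so has the same dimension. Hence $\mathbf E(:,\mathcal J)=\mathbf 0$. The same reasoning on rows gives $\mathbf E=\mathbf 0$. ∎

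### 2.2 Generalization to tensors

**Theorem 2 (FSTD types 1 and 2 for $N$-way tensors).** *Let $\underline{\mathbf Y}=[\![\underline{\mathbf G};\mathbf A_1,\dots,\mathbf A_N]\!]$ be a real tensor with $\mathbf A_n\in\mathbb R^{I_n\times R_n}$. Suppose that, for every $n$, $\operatorname{rank}\mathbf W_n=R_n$ and the fibers are selected in one of two ways:*

- *Type 1: $\mathbf C_n$ consists of all the $n$-mode fibers that meet $\underline{\mathbf W}$, so that $\mathbf W_n=\mathbf W_{(n)}$.*
- *Type 2: $\mathbf W_n$ is of size $R_n\times R_n$, so that $\mathbf W_n^\dagger=\mathbf W_n^{-1}$.*

*Then*

$$\underline{\mathbf Y}=[\![\underline{\mathbf U};\mathbf C_1,\dots,\mathbf C_N]\!],\quad\text{where}\quad \underline{\mathbf U}=[\![\underline{\mathbf W};\mathbf W_1^\dagger,\dots,\mathbf W_N^\dagger]\!]. \tag{3}$$

**Proof.** Put $\underline{\mathbf E}=\underline{\mathbf Y}-[\![\underline{\mathbf U};\mathbf C_1,\dots,\mathbf C_N]\!]$.

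*Step 1.* The matrix $\mathbf W_n\mathbf W_n^\dagger$ fixes every $n$-mode fiber of $\underline{\mathbf W}$: for type 1 these fibers are the columns of $\mathbf W_n$, and for type 2 the matrix is the identity. Hence

$$\underline{\mathbf E}(\mathcal I_1,\dots,\mathcal I_N)=\underline{\mathbf W}-[\![\underline{\mathbf W};\mathbf W_1\mathbf W_1^\dagger,\dots,\mathbf W_N\mathbf W_N^\dagger]\!]=0 .$$

*Step 2.* Every $n$-mode fiber of $\underline{\mathbf E}$ is a linear combination of $n$-mode fibers of $\underline{\mathbf Y}$, so it has the form $\mathbf A_n\mathbf x$. The $R_n$ columns of $\mathbf A_n(\mathcal I_n,:)$ are independent, because their span contains the columns of the rank-$R_n$ matrix $\mathbf W_n$. So if the fiber vanishes on $\mathcal I_n$, then $\mathbf x=\mathbf 0$ and the whole fiber vanishes.

*Step 3.* Apply Step 2 for $n=1,\dots,N$ in turn:

$$\underline{\mathbf E}(\mathcal I_1,\mathcal I_2,\dots,\mathcal I_N)=0\ \Rightarrow\ \underline{\mathbf E}(:,\mathcal I_2,\dots,\mathcal I_N)=0\ \Rightarrow\ \cdots\ \Rightarrow\ \underline{\mathbf E}(:,:,\dots,:)=0.\qquad ∎$$

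**Remark 1.** Take $R_1=\dots=R_N=R$. Type 1, with any number $P\ge R$ of indices per mode, is Theorem 3 of [1]. Type 2 is Theorem 5 of [1]. Their cases $N=3$ are Theorems 2 and 4 there. Moving the pseudo-inverses into the factors gives Corollary 1 of [1]:

$$\underline{\mathbf Y}=[\![\underline{\mathbf W};\mathbf C_1\mathbf W_1^\dagger,\dots,\mathbf C_N\mathbf W_N^\dagger]\!].$$

**Remark 2.** The proof also gives (3) for an arbitrary selection of fibers with $\operatorname{rank}\mathbf W_n=R_n$, as in [4]. In that case $\mathbf W_n$ has the same column space as $\mathbf A_n(\mathcal I_n,:)$. This space contains the $n$-mode fibers of $\underline{\mathbf W}$, so $\mathbf W_n\mathbf W_n^\dagger$ fixes them, which is all that Step 1 requires.

## 3 Comparison with the proof by unfolding

The proof in [5], and its projector form, begin by establishing the matrix identities

$$\mathbf Y_{(n)}=\mathbf C_n\mathbf W_n^\dagger\,\mathbf Y_{(n)}(\mathcal I_n,:),\qquad n=1,\dots,N. \tag{4}$$

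The rest is short if (4) is quoted. However, (4) is the matrix case of the theorem and carries every use of the rank hypothesis, so a complete proof must include it. It also contains two separate facts:

(a) the selected rows of $\mathbf Y_{(n)}$ span all its rows;

(b) the selected fibers span all the $n$-mode fibers.

The proof of Theorem 2 has no preliminary matrix theorem and no passage back and forth between the tensor and its unfoldings. Its only computation takes place inside $\underline{\mathbf W}$. Step 2 amounts to (a), and (b) is never used.

The earlier proofs are already elementary, so the saving in length is modest. Dropping (b), however, has a concrete consequence: for type 1, the same three steps work when only (a) is assumed. Below, a *generalized inverse* of $\mathbf M$ is any matrix $\mathbf M^-$ with $\mathbf M\mathbf M^-\mathbf M=\mathbf M$. One exists over every field.

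**Theorem 3 (FSTD type 1 over any field).** *Let $\underline{\mathbf Y}$ be a tensor over a field, and suppose that*

$$\operatorname{rank}\mathbf Y_{(n)}(\mathcal I_n,:)=\operatorname{rank}\mathbf Y_{(n)},\qquad n=1,\dots,N. \tag{5}$$

*Select the fibers as in type 1. Then (3) holds with any generalized inverses $\mathbf W_n^-$ in place of $\mathbf W_n^\dagger$. Moreover, $\operatorname{rank}\mathbf W_n=\operatorname{rank}\mathbf Y_{(n)}$ for every $n$.*

**Proof.** Step 1 uses only $\mathbf W_n\mathbf W_n^-\mathbf W_n=\mathbf W_n$. The $n$-mode fibers of $\underline{\mathbf E}$ lie in the column space of $\mathbf Y_{(n)}$, and (5) says that restriction to $\mathcal I_n$ is injective on that space. This gives the conclusion of Step 2. Step 3 is unchanged, so (3) holds.

For the last claim, substitute the identity $\underline{\mathbf W}=[\![\underline{\mathbf W};\mathbf W_1\mathbf W_1^-,\dots,\mathbf W_N\mathbf W_N^-]\!]$ of Step 1 into (3). This writes $\underline{\mathbf Y}$ as a Tucker product whose $n$th factor is $\mathbf C_n\mathbf W_n^-\mathbf W_n\mathbf W_n^-$. Hence $\operatorname{rank}\mathbf Y_{(n)}\le\operatorname{rank}\mathbf W_n$. The reverse inequality holds because $\mathbf W_n$ is a submatrix of $\mathbf Y_{(n)}$. ∎

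**Remark 3.** Over $\mathbb R$, the sufficiency of (5) is part of [4, Theorem 3.1]. In [5, Theorem 4.2] it is proved over $\mathbb R$ and $\mathbb C$ by a separate argument using Kronecker products and Sylvester's rank inequality. The arXiv version of [5] leaves other fields unsettled. Theorem 3 supplies that implication.

## 4 Conclusions

Under the hypotheses of [1], both fiber sampling formulas are exact for the same reason: they reproduce the intersection subtensor, and the zeros of the residual then spread along fibers. This gives one proof for both types and all orders, without the matrix CUR theorem. For type 1, it needs only the row condition (5) and holds over any field.
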